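# Recovering Second-Order Cone Structure from Moment Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The quadratic constraint $\|y\|^2+k^2\le t^2$ defines a convex set after one branch on $t$. We ask how much of this convexity the moment–sum-of-squares hierarchy detects when the constraint is left in quadratic form. We consider a node described by this constraint and by $(t-a)(b-t)\ge 0$, where $[a,b]$ selects one of the two convex pieces, and we determine its relaxation at every order and in every dimension. The relaxation is the usual secant relaxation with its error term multiplied by a constant. At order $r$, the constant is found by multiplying an elliptic integral by $2r-1$. For $k>0$ we obtain the exact order at which the hierarchy becomes tight; when $a=0$ and $b/k\to\infty$, this order is asymptotic to $0.6555\ldots\sqrt{b/k}$. For $k=0$ no order is tight, and the constant is elementary. For $k>0$ we also find, asymptotically, how many branches on $t$ are needed to make a fixed order $r\ge2$ tight.

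## 1 Introduction

Consider a quadratic constraint in the variables $(t,y)\in\mathbb R\times\mathbb R^n$, $n\ge1$, together with bounds on $t$,

$$
\|y\|^2+k^2\le t^2,\qquad (t-a)(b-t)\ge0, \tag{1}
$$

where $k\ge0$ and $a<b$ are given. Mahajan and Munson [2010] show that a quadratic constraint whose feasible region is nonconvex, but is a finite union of convex sets, takes the form of the first inequality after an affine change of variables. They branch on the sign of $t$ and, for $t\ge0$, rewrite the constraint as the second-order cone $\sqrt{\|y\|^2+k^2}\le t$. On their test instances this procedure is often faster than general-purpose solvers by orders of magnitude.

The procedure has two steps, branching and rewriting, and the feasible region is already convex after the first. In this paper, we ask what is lost if the second step is omitted and a general-purpose relaxation is applied to (1). The simplest such relaxation replaces $t^2$ by its secant over $[a,b]$. It is the case $\lambda=1$ of the set

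$$
C_\lambda=\{(t,y)\mid a\le t\le b,\ \ \|y\|^2+k^2\le t^2+\lambda(t-a)(b-t)\}, \tag{2}
$$

while the feasible region is $C_0$. The secant relaxation is also the first member of the hierarchy of moment relaxations [Lasserre, 2001, 2009].

We show that every member of the hierarchy has the form (2), provided that $[a,b]$ selects one convex piece. Define

$$
\delta(\lambda)=(b-a)^2\lambda^2+4(ab-k^2)\lambda+4k^2,\qquad 
U(\lambda)=\int_\lambda^\infty\frac{dx}{\sqrt{x\,\delta(x)}}. \tag{3}
$$

The relaxation of order $r$ is then exactly $C_{\lambda_r}$, where $\lambda_r\in[0,1]$ is determined by

$$
U(\lambda_r)=\min\{(2r-1)\,U(1),\ U(0)\}. \tag{4}
$$

When the cubic $\mu^2=\lambda\delta(\lambda)$ is smooth and $\lambda_r>0$, equation (4) says that $\lambda_r$ is the abscissa of $2r-1$ times the point $(1,a+b)$ in its group law. Thus the hierarchy moves along an elliptic curve in equal steps, and it stops when it reaches the feasible region.

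Earlier work gives conditions for some order to be tight. Helton and Nie [2010] and Kriel and Schweighofer [2018] prove tightness for convex sets under curvature assumptions, and Đurašinović and Lasserre [2026] prove finite convergence under hidden convexity. Gouveia and Netzer [2011] give obstructions to tightness. General convergence rates are also known, such as the $O(r^{-4})$ bound of Blomenhofer et al. [2026] under a constraint qualification.

Exact information is rarer. For the univariate example of Stengle [1996], the error at order $r\ge3$ is known to be $1/(r(r-2))$; see Henrion and Safey El Din [2026] for this and a related univariate result. Formulas for the optimal values of some planar instances with a singular minimizer are reported in [arXiv:2612.07255]. Closest to our method is the work of Scheiderer [2011], who bounds the degrees of sums of squares on curves of genus one and shows that they must grow as the curve degenerates. We know of no earlier closed form for the whole relaxation, at every order, for a multivariate family in which the first tight order is unbounded.

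Our tools are classical. The passage from equioscillation to a Pell equation, and from there to elliptic functions, goes back to Chebyshev, Zolotarev, and Akhiezer [see Akhiezer, 1990]. The cubic above is the one Cayley attached to a pencil of conics in his solution of Poncelet's closure problem [Griffiths and Harris, 1978]. Dragović and Radnović [2019] connect these two subjects in the study of billiards.

We prove formula (4) in Section 2 and use it, in Section 3, to find the first tight order when $k>0$ and the exact error when $k=0$. In Section 4 we measure how far additional branching can substitute for a higher order.

## 2 Relaxations of a Branch

We call $(k,a,b)$ a *node* if it satisfies two conditions:

(N1) $0\le k<b$ and $a<b$, and

(N2) either $a>-k$, or $a=k=0$.

These conditions say that the feasible region has an interior and lies in the piece $t\ge k$. The branch of Mahajan and Munson has $a=0$, and their constant $h$ is $k^2$. We write

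$$
Q=t^2-k^2,\qquad w=(t-a)(b-t),\qquad g=Q-\|y\|^2,\qquad Q_\lambda=Q+\lambda w .
$$

### 2.1 Construction

Let $\Sigma_j$ be the set of sums of squares of polynomials in $(t,y)$ of degree at most $j$, with $\Sigma_{-1}=\{0\}$. For $r\ge1$, let

$$
M_r=\Sigma_r+g\,\Sigma_{r-1}+w\,\Sigma_{r-1},\qquad M_r^+=M_r+gw\,\Sigma_{r-2}.
$$

The *relaxation of order $r$* is the set $R_r$ of points $(E[t],E[y])$, where $E$ is a linear functional on the polynomials of degree at most $2r$, with $E[1]=1$ and $E\ge0$ on $M_r$. Using $M_r^+$ instead gives the set $R_r^+$. These are the Putinar and Schmüdgen forms of the hierarchy. We have $C_0\subseteq R_r^+\subseteq R_r$, and we call order $r$ *tight* if $R_r=C_0$.

Both relaxations are convex and invariant under orthogonal transformations of $y$. They satisfy $a\le t\le b$, because

$$
(b-a)(t-a)=(t-a)^2+w,\qquad (b-a)(b-t)=(b-t)^2+w. \tag{5}
$$

The polynomial $\delta(\lambda)$ in (3) is the discriminant of $Q_\lambda$, and it is positive for $\lambda>0$. Indeed, $Q_\lambda(-k)<0<Q_\lambda(b)$ if $a>-k$, and $\delta(\lambda)=b^2\lambda^2$ if $a=k=0$. Hence $U$ is strictly decreasing and (4) defines $\lambda_r$. The value $U(0)$ is finite exactly when $k>0$. Multiplying $(k,a,b)$ by a positive number does not change $\lambda_r$.

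**Lemma 2.1.** *The sets $R_r$, $R_r^+$, $C_0$, and $C_{\lambda_r}$ are compact and depend continuously on the node in the Hausdorff metric. Every affine function that is nonnegative on $R_r^+$ belongs to $M_r^+$.*

*Proof.* For a large constant $\Gamma$,

$$
\Gamma-t^2-\|y\|^2=g+3w+\left(t^2-3(a+b)t+3ab+k^2+\Gamma\right)\in M_1 .
$$

As in Josz and Henrion [2016], multiplying by squares of monomials bounds the diagonal of the moment matrix, and hence all moments. The bound is locally uniform in the node. This gives compactness and upper semicontinuity of both relaxations.

The uniform measure on $C_0$ has positive definite moment and localizing matrices. Mixing any feasible $E$ with a small multiple of this measure gives a functional that is feasible at all nearby nodes, which proves lower semicontinuity. The same strict feasibility gives semidefinite duality with dual attainment, which is the last assertion.

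For fixed $\lambda>0$, the value $U(\lambda)$ is continuous in the node. Since $U$ is strictly decreasing, $\lambda_r$ is continuous as well. Finally, for $\lambda\ge0$ the set $C_\lambda$ is the closure of the set where all inequalities in (2) are strict. It therefore depends continuously on $\lambda$ and on the node. □

To decide when $\lambda_r$ vanishes, we introduce

$$
I(p,q)=\int_0^\infty\frac{dx}{\sqrt{x(x+1)(x+p)(x+q)}},\qquad 0<p,q\le1 .
$$

This function is symmetric and strictly decreasing in each argument. It tends to infinity when either argument tends to zero.

**Lemma 2.2.** *Given a node with $k>0$, let*

$$
p=\frac{2k}{b+k},\qquad q=\frac{a+k}{b+k}. \tag{6}
$$

*Then*

$$
\frac{U(0)}{U(1)}=1+\frac{I(p,q)}{I(1-p,1-q)}.
$$

*For fixed $k$ and $a$, this ratio is continuous and strictly increasing in $b$, and it tends to infinity with $b$.*

*Proof.* Substitute $\lambda=-Q(t)/w(t)$ for $t>b$ and for $t<-k$. Then $\lambda>0$ and $t$ is a root of $Q_\lambda$, so

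$$
\left|\frac{d\lambda}{dt}\right|=\frac{|Q_\lambda'(t)|}{|w|}=\frac{\sqrt{\delta(\lambda)}}{|w|}\neq0 .
$$

The substitution therefore maps $(b,\infty)$ onto $(1,\infty)$ and $(-\infty,-k)$ onto $(0,1)$, bijectively. It gives

$$
U(1)=\int_b^\infty\frac{dt}{\sqrt{-Qw}},\qquad U(0)-U(1)=\int_{-\infty}^{-k}\frac{dt}{\sqrt{-Qw}} .
$$

Put $t=b+(b+k)x$ in the first integral and $t=-k-(b+k)x$ in the second. They become $I(1-p,1-q)/(b+k)$ and $I(p,q)/(b+k)$. The last assertion follows because $p$ and $q$ decrease to zero as $b$ grows. □

### 2.2 Conditions for Valid Inequalities

We assume $r\ge2$ in this subsection and the next. By symmetry, each relaxation is determined by its valid inequalities of the form $y_1\le L(t)$, with $L$ affine. We call a polynomial $s(t)$ of degree at most $2r-2$ a *multiplier* for $L$ if

$$
s>0\quad\text{and}\quad 2Ls-Qs^2-1\ge0\qquad\text{on }[a,b]. \tag{7}
$$

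Given $L$ and $s$, we write

$$
m=2L-Qs,\qquad Z=sm-1,\qquad P=L-Qs,\qquad D=L^2-Q .
$$

The second inequality in (7) is $Z\ge0$, and expanding shows that

$$
P^2+QZ=D. \tag{8}
$$

**Lemma 2.3.** *The inequality $y_1\le L(t)$ is valid on $R_r^+$ if and only if $L$ has a multiplier. If $L$ has a multiplier that is nonnegative on all of $\mathbb R$, then the inequality is valid on $R_r$.*

*Proof.* Suppose the inequality is valid on $R_r^+$. By Lemma 2.1, $2(L-y_1)\in M_r^+$. Set $y_2=\dots=y_n=0$ and reduce modulo $y_1^2-Q$. A polynomial of degree at most $j$ reduces uniquely to $u(t)+y_1v(t)$, with $\deg u\le j$ and $\deg v\le j-1$. We obtain

$$
2(L-y_1)\equiv\sum_i\omega_i\,(u_i+y_1v_i)^2,\qquad \omega_i\in\{1,w\}.
$$

The polynomial $s=\sum_i\omega_iv_i^2$ has degree at most $2r-2$. Comparing coefficients gives $\sum_i\omega_iu_i^2=m$ and $\sum_i\omega_iu_iv_i=-1$. On $[a,b]$ we have $s\ge0$, and the Cauchy–Schwarz inequality gives $sm\ge1$. Thus $s$ is a multiplier.

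Conversely, let $s$ be a multiplier. It suffices to prove validity for $L+\varepsilon$ with $\varepsilon>0$ arbitrary, so we may assume $sm>1$ on $[a,b]$. We use the identity

$$
2(L-y_1)=s\,(g+y_2^2+\dots+y_n^2)+(m-2y_1+sy_1^2). \tag{9}
$$

By the Markov–Lukács theorem, $s\in\Sigma_{r-1}+w\Sigma_{r-2}$, so the first term on the right belongs to $M_r^+$. It belongs to $M_r$ if $s\ge0$ on $\mathbb R$. We show that the second term always belongs to $\Sigma_r+w\Sigma_{r-1}$.

Put $t=\frac{a+b}2+\frac{b-a}2\cos\theta$ and $z=e^{i\theta}$. The matrix Laurent polynomial

$$
N=\begin{pmatrix}m&-z^{-1}\\-z&s\end{pmatrix}
$$

is positive definite on $|z|=1$. The matrix Fejér–Riesz theorem [e.g., Dritschel and Rovnyak, 2010] gives $N=H^*H$ on this circle, where $H$ is a square matrix polynomial in $z$ that is invertible for $|z|\le1$.

The Fourier series of $(H^*)^{-1}$ contains no positive powers of $z$. Since $H=(H^*)^{-1}N$, the columns $H_1$ and $H_2$ have degrees at most $2r$ and $2r-2$. Moreover,

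$$
m-2y_1+sy_1^2=\left\|z^{-r}H_1+y_1z^{1-r}H_2\right\|^2 .
$$

The real and imaginary parts of each entry of this vector have the form $f_0(t,y_1)+f_1(t,y_1)\sin\theta$, with $\deg f_0\le r$ and $\deg f_1\le r-1$. Averaging over $\theta$ and $-\theta$ removes the cross terms. Since $\sin^2\theta=4w/(b-a)^2$, we obtain the required representation. □

We call $L$ *extremal* if the maximum of $y_1-L(t)$ is zero over $R_r^+$ and negative over $C_0$. Such an inequality supports the relaxation without touching the feasible region.

**Lemma 2.4.** *Let $s$ be a multiplier for an extremal $L$. Then $s$ has degree $2r-2$, and there are points $a=t_0<t_1<\dots<t_{2r-1}=b$ at which $P$ is nonzero and alternates in sign. Moreover,*

$$
Z=c^2wB^2,\qquad B=\prod_{j=1}^{2r-2}(t-t_j), \tag{10}
$$

*where $c$ is the leading coefficient of $s$.*

*Proof.* We have $D>0$ on $[a,b]$. This is clear where $Q<0$, and elsewhere extremality gives $L>\sqrt Q$. By (8), $P$ is nonzero at the zeros of $Z$ in $[a,b]$. There are finitely many such zeros, since $Z$ has degree $2\deg s+2$ and leading coefficient $-c^2$.

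Suppose the signs of $P$ along these zeros change at most $2r-2$ times. Then some polynomial $v$ of degree at most $2r-2$ satisfies $Pv>0$ at all of them. Replacing $s$ by $s+\varepsilon v$ changes $Z$ to

$$
Z+2\varepsilon Pv-\varepsilon^2Qv^2,
$$

which is positive on $[a,b]$ for small $\varepsilon>0$. We can then subtract a small positive constant from $L$ and retain (7). By Lemma 2.3, this contradicts extremality.

Hence $Z$ has at least $2r$ zeros in $[a,b]$ at which $P$ alternates in sign. Those in the interior have even multiplicity. Since $\deg Z\le4r-2$, there must be simple zeros at $a$ and $b$, exactly $2r-2$ double zeros between them, and no others. This proves (10) and the claim about the degree. □

The next lemma shows that the product constraint $gw\ge0$ is not needed for extremal inequalities.

**Lemma 2.5.** *A multiplier for an extremal $L$ is positive on $\mathbb R$. Consequently, $y_1\le L(t)$ is valid on $R_r$.*

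*Proof.* Let $\Pi=-wB=\prod_{j=0}^{2r-1}(t-t_j)$. The signs of both $P(t_j)$ and $\Pi'(t_j)$ alternate, and $\Pi'(b)>0$. Thus every quotient $P(t_j)/\Pi'(t_j)$ has the sign of $P(b)$.

We first show that $P(b)<0$. At a zero of $Z$ we have $P=(1-Qs^2)/(2s)$. There are two cases.

(i) Suppose $a\le k$. Then $Q(a)\le0$, so $P(a)>0$. Alternation gives $P(b)<0$.

(ii) Suppose $a>k$. Then $P(t_j)$ has the sign of $Q(t_j)^{-1/2}-s(t_j)$, so $P(b)$ has the sign of

$$
\sum_{j=0}^{2r-1}\frac{Q(t_j)^{-1/2}-s(t_j)}{\Pi'(t_j)} .
$$

This sum is a divided difference of order $2r-1$, to which $s$ contributes zero. It is negative, because all derivatives of odd order of $Q^{-1/2}=(t-k)^{-1/2}(t+k)^{-1/2}$ are negative for $t>k$.

We next show that $c>0$. The polynomial $P$ has degree $2r$ and leading coefficient $-c$, so

$$
-\frac{P}{c\,\Pi}=1+\sum_j\frac{\rho_j}{t-t_j},\qquad \rho_j=-\frac{P(t_j)}{c\,\Pi'(t_j)} .
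$$

Every $\rho_j$ has the sign of $c$. By (8) and (10), as $t\to\infty$,

$$
\left(\frac{P}{c\,\Pi}\right)^2=-\frac Qw+\frac{D}{c^2\Pi^2}=1+\frac{a+b}{t}+O(t^{-2}).
$$

Hence $2\sum_j\rho_j=a+b>0$, and $c>0$.

The polynomial $m$ is positive on $[a,b]$ and has leading term $-ct^{2r}$. It therefore has a real zero on each side of $[a,b]$. On the other hand, $sm=1+c^2wB^2$ is at least one on $[a,b]$. Its derivative does not vanish outside $[a,b]$, because all roots of $wB^2$ lie in that interval. Thus $sm$ has exactly two real zeros, both simple. Both are zeros of $m$, so $s$ has none. Lemma 2.3 gives the last assertion. □

### 2.3 Tangency

We now show that (10) forces the line $y_1=L(t)$ to be tangent to the conic $y_1^2=Q_{\lambda_r}(t)$. We use the following classical description of a pencil of quadrics [see Reid, 1972].

> Let a pencil of quadrics in complex projective three-space have four distinct singular members. Its base curve $X$ is smooth of genus one. The line spanned by an effective divisor of degree two on $X$ lies on exactly one member of the pencil, and this member depends only on the linear equivalence class of the divisor. The resulting map $\varphi:\operatorname{Pic}^2(X)\to\mathbb P^1$ is a double cover, branched at the four singular members.

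Here a double point spans its tangent line. The two classes above a smooth quadric correspond to its two families of lines.

**Lemma 2.6.** *Assume $k>0$, $a\ne k$, and $\lambda_r>0$. If $L$ is extremal, then $L^2-Q_{\lambda_r}$, regarded as a quadratic in $t$, has discriminant zero.*

*Proof.* In affine coordinates $(t,\eta,\xi)$, consider the pencil

$$
\mathcal Q_\lambda=(\eta^2-Q)-\lambda(\xi^2+w),\qquad \mathcal Q_\infty=\xi^2+w .
$$

Its singular members occur at $0$, $\infty$, and the roots of $\delta$. They are distinct, since $\delta(0)=4k^2\ne0$ and $\delta$ has discriminant $16Q(a)Q(b)\ne0$. The base curve $X$ is the closure of $\{\eta^2=Q,\ \xi^2=-w\}$. Let $\iota$ be its involution $\xi\mapsto-\xi$.

The curve $X$ is a double cover of the smooth conic $Y$ given by $\xi^2=-w$. Let $K$ be the class of a fiber. A fiber spans a line on $\mathcal Q_\infty$, so $\varphi(K)=\infty$. With $K$ as origin, $\operatorname{Pic}^2(X)$ is a complex torus, and $\varphi$ is an even elliptic function with a double pole at the origin. Its finite branch values are the roots of $\lambda\delta(\lambda)$. After scaling the coordinate on the torus, we therefore have

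$$
(\varphi')^2=\varphi\,\delta(\varphi),\qquad\text{and hence}\qquad \varphi(U(\lambda))=\lambda\quad(\lambda>0).
$$

There are four points of $X$ at infinity, where $(\eta/t,\xi/t)=(\pm1,\pm1)$, and $t$ has a simple pole at each. Let $A$ be the sum of the two at which $\eta/\xi=-1$. The other two form $\iota A$. The line spanned by $A$ lies on $\mathcal Q_1$, so the class of $A$ has coordinate $\pm U(1)$.

Let $s$ be a multiplier for $L$, and define functions on $X$ by

$$
\Psi=1-s\eta+c\,\xi B,\qquad \bar\Psi=\Psi\circ\iota=1-s\eta-c\,\xi B .
$$

By (10),

$$
\Psi\bar\Psi=(1-s\eta)^2+Z=2s\,(L-\eta). \tag{11}
$$

Comparing leading terms shows that $\Psi$ has poles of order $2r-1$ at the points of $A$, and that $\bar\Psi$ has such poles at the points of $\iota A$. The right side of (11) has poles of order at most $2r-1$, so $\Psi$ has no pole on $\iota A$.

At a complex root of $s$ we have $Z=-1$. There are therefore two distinct points of $Y$ above the root, with $c\xi B=1$ at one and $c\xi B=-1$ at the other. Select the latter point, give it the multiplicity of the root, and sum over all roots. Let $G$ be the pullback of this divisor to $X$. Then

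$$
G\sim(2r-2)K,\qquad \operatorname{div}(s)=G+\iota G-(2r-2)(A+\iota A).
$$

Since $(1+c\xi B)(1-c\xi B)=sm$, we can write

$$
\Psi=s\left(\frac{m}{1-c\,\xi B}-\eta\right).
$$

The second factor is regular at the points of $G$, so $\Psi$ vanishes on $G$. Counting degrees gives

$$
\operatorname{div}(\Psi)=G+J-(2r-1)A
$$

for an effective divisor $J$ of degree two. Hence $J-K\sim(2r-1)(A-K)$, and (4) yields

$$
\varphi(J)=\varphi\big((2r-1)U(1)\big)=\lambda_r .
$$

Equation (11) also gives $\operatorname{div}(L-\eta)=J+\iota J-A-\iota A$. Thus the plane $\eta=L(t)$ contains the line spanned by $J$, and this line lies on $\mathcal Q_{\lambda_r}$. The section of that quadric by the plane is the conic

$$
L^2-Q_{\lambda_r}-\lambda_r\xi^2=0 .
$$

It contains a line and so is singular. Since $\lambda_r\neq0$, the discriminant of $L^2-Q_{\lambda_r}$ vanishes. □

**Lemma 2.7.** *Assume $k>0$, $a\ne k$, and $\lambda_r>0$. Then either $R_r^+=C_0$ or $R_r=R_r^+=C_{\lambda_r}$.*

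*Proof.* Write $\lambda=\lambda_r$, so that $0<\lambda<1$. Completing the square gives

$$
Q_\lambda=\gamma^2\big((t-d)^2-\kappa^2\big),\qquad \gamma=\sqrt{1-\lambda},\quad \kappa>0 .
$$

Since $Q_\lambda(-k)<0<Q_\lambda(b)$, we have $d-\kappa<-k<d+\kappa<b$.

Let $\alpha(\beta)$, $\alpha_0(\beta)$, and $\alpha_\lambda(\beta)$ be the maxima of $y_1-\beta t$ over $R_r^+$, $C_0$, and $C_\lambda$, respectively. Suppose $R_r^+\ne C_0$. Then the open set $O=\{\beta\mid\alpha(\beta)>\alpha_0(\beta)\}$ is not empty. For $\beta\in O$, the function $L=\alpha(\beta)+\beta t$ is extremal, and Lemma 2.6 gives

$$
(\alpha(\beta)+\beta d)^2=\kappa^2(\beta^2-\gamma^2).
$$

As $O$ is open, $|\beta|>\gamma$ on $O$. The function $\alpha$ is continuous and convex, whereas $\sqrt{\beta^2-\gamma^2}$ is strictly concave on each interval of its domain. Therefore, on $O$,

$$
\alpha(\beta)=-\beta d-\kappa\sqrt{\beta^2-\gamma^2},\qquad 
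-\alpha'(\beta)=\tau(\beta):=d+\frac{\kappa\beta}{\sqrt{\beta^2-\gamma^2}} . \tag{12}
$$

Every maximizer over $R_r^+$ has $t=-\alpha'(\beta)$, so $\tau(\beta)\in[a,b]$. This excludes $\beta<-\gamma$, for which $\tau(\beta)<d-\kappa<a$. Since $\tau$ is strictly monotone for $\beta>\gamma$, the open set $O$ is contained in the interval

$$
O'=\{\beta>\gamma\mid a<\tau(\beta)<b\}.
$$

For $\beta\in O'$, the unique maximizer over $C_\lambda$ has $t=\tau(\beta)$ and $y_1=\sqrt{Q_\lambda(t)}$, and $\alpha_\lambda(\beta)$ is given by the formula in (12). This maximizer is not in $C_0$, so $\alpha_\lambda>\alpha_0$ on $O'$. Because $\alpha=\alpha_\lambda$ on $O$, continuity shows that $O$ is closed in $O'$. Hence $O=O'$.

As $\beta$ ranges over $O'$, the point $\tau(\beta)$ ranges over $(\max\{a,d+\kappa\},b)$. For every $t$ in this interval, $R_r^+$ thus contains a point with $y_1=\sqrt{Q_\lambda(t)}$. Symmetry, convexity, and closedness give $C_\lambda\subseteq R_r^+$.

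Conversely, Lemma 2.5 and symmetry show that $\|y\|\le\alpha_\lambda(\beta)+\beta t$ on $R_r$ for all $\beta\in O'$. These tangent inequalities, together with $a\le t\le b$, describe $C_\lambda$. Hence $R_r\subseteq C_\lambda$. □

### 2.4 The Relaxation of Each Order

It remains to decide between the two alternatives of Lemma 2.7. We do so by deforming the node to one that contains the apex of a cone.

**Theorem 2.1.** *For every node $(k,a,b)$, every dimension $n\ge1$, and every order $r\ge1$,*

$$
R_r=R_r^+=C_{\lambda_r},
$$

*where $\lambda_r$ is defined by (4).*

*Proof.* For $r=1$ we have $\lambda_1=1$ and $R_1=R_1^+$. The quadratic $g+w$ is concave and belongs to $M_1$, so $R_1\subseteq C_1$. Given a point $(\hat t,\hat y)$ of $C_1$, take the probability measure on $\{a,b\}\times\{\hat y\}$ with this mean. It satisfies $E[w]=0$ and $E[g]=Q_1(\hat t)-\|\hat y\|^2\ge0$, so the point belongs to $R_1$.

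Now let $r\ge2$. We first observe that $R_r^+\ne C_0$ at the node $(0,0,b)$. There the inequality $y_1\le t$ is valid on $C_0$, but condition (7) for $L=t$ reads $-(1-ts)^2\ge0$, which fails at $t=0$. We distinguish three cases.

(i) Suppose $k>0$, $a\ne k$, and $\lambda_r>0$. Consider the nodes $(\varepsilon k,\varepsilon a,b)$ for $0<\varepsilon\le1$. They have the same values of $\lambda_r$ as the nodes $(k,a,b/\varepsilon)$, and these values are positive by Lemma 2.2. Thus Lemma 2.7 applies for every $\varepsilon$.

By Lemma 2.1, its two alternatives hold on disjoint closed subsets of $(0,1]$, so one of them holds throughout. If the first did, letting $\varepsilon\to0$ would give $R_r^+=C_0$ at $(0,0,b)$. Hence the second holds.

(ii) Suppose $k>0$, $a\ne k$, and $\lambda_r=0$. By Lemma 2.2, there is $b'\ge b$ such that $\lambda_r=0$ at $(k,a,b')$ and $\lambda_r>0$ at $(k,a,b'')$ for every $b''>b'$. Case (i) and continuity show that order $r$ is tight at $(k,a,b')$.

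By (5), the polynomial

$$
(t-a)(b'-t)=w+(b'-b)(t-a)
$$

belongs to $M_1$ at the node $(k,a,b)$. The relaxation at this node is therefore contained in the relaxation at $(k,a,b')$. It also satisfies $t\le b$, so it equals $C_0$.

(iii) Suppose $k=0$ or $a=k$. The node is a limit of nodes covered by (i) and (ii), and the result follows from Lemma 2.1. □

**Example 1:** Let $a=0$, $k>0$, and $\nu=4k^2/b^2$. As long as $\lambda_2$ is positive, the tripling formula on the cubic gives

$$
\lambda_2=\left(\frac{1-6\nu+\nu^2}{3+2\nu-\nu^2}\right)^2 .
$$

The first zero is at $\nu=3-2\sqrt2$. Hence order two is tight exactly when $b\le(2+2\sqrt2)k$.

For $k=1$ and $b=10$, we get $\lambda_2=(119/481)^2$. The minimum of $t$ is $1$ over $C_0$, $1/10$ over $R_1$, and $1369/1810$ over $R_2$. The last value agrees with the sum-of-squares certificate

$$
1810\,t-1369=(5t-37)^2(t^2-1)+(5t-12)^2\,t(10-t). \qquad ■
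$$

### 2.5 Comments

Theorem 2.1 concerns the description (1), but it also gives information about other descriptions. Adding constraints can only shrink a relaxation. Thus, in any polynomial program that includes (1), the relaxation of order $r$ satisfies (2) with $\lambda=\lambda_r$. Adding a constraint that belongs to $M_1$ changes nothing.

The bounds may instead be given as two linear constraints, without their product. By (5), the resulting relaxation of order $r$ contains $R_r$. The identity

$$
(b-a)w=(t-a)^2(b-t)+(b-t)^2(t-a)
$$

shows that the relaxation of order $r+1$ is contained in $R_r$. The first tight order therefore rises by at most one.

If only the lower bound $t\ge a$ is present, the relaxation of order $r$ contains the set $C_{\lambda_r}$ for every $b$. As $b\to\infty$, the constant $\lambda_r$ tends to its positive value at the node $(0,0,1)$. The relaxation then contains the entire half-space $t>a$, whatever the order.

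## 3 Order of the Relaxation

The hierarchy behaves differently according to whether $U(0)$ is finite, that is, according to whether the constant $k$ is positive or zero.

### 3.1 Positive Constant

**Corollary 3.1.** *Given a node with $k>0$, define $p$ and $q$ by (6). The first tight order is*

$$
r^*=1+\left\lceil\frac{I(p,q)}{2\,I(1-p,1-q)}\right\rceil .
$$

*If $a=0$ and $b/k\to\infty$, then*

$$
r^*\sim\frac{\varpi}{4}\sqrt{\frac bk},\qquad \varpi=2\int_0^1\frac{dx}{\sqrt{1-x^4}}=2.622\ldots
$$

*Proof.* By Theorem 2.1, order $r$ is tight exactly when $(2r-1)U(1)\ge U(0)$. By Lemma 2.2, this condition is

$$
I(p,q)\le(2r-2)\,I(1-p,1-q). \tag{13}
$$

If $a=0$, then $p=2q$ and $q\sim k/b$. As $q\to0$, we have $I(1-p,1-q)\to I(1,1)=2$, while

$$
\sqrt q\,I(2q,q)=\int_0^\infty\frac{dx}{\sqrt{x(qx+1)(x+1)(x+2)}}\ \longrightarrow\ \int_0^\infty\frac{dx}{\sqrt{x(x+1)(x+2)}} .
$$

The substitution $x+1=v^{-2}$ shows that the last integral equals $\varpi$. □

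The order $r^*$ does not depend on the dimension. It is, however, exponential in the number of digits of the bound. For $k=1$, $a=0$, and $b=2^\ell$, it grows like $2^{\ell/2}$.

### 3.2 Zero Constant

When $k=0$, the cubic is singular and the integral is elementary.

**Corollary 3.2.** *Given a node with $k=0$, no order is tight. If $a=0$, then*

$$
\lambda_r=\frac1{(2r-1)^2}.
$$

*If $a>0$, then*

$$
\lambda_r=\frac{\sinh^2\theta}{\sinh^2\big((2r-1)\theta\big)},\qquad\text{where}\quad\cosh\theta=\frac{b+a}{b-a}.
$$

*Proof.* If $a=0$, then $U(\lambda)=2/(b\sqrt\lambda)$. If $a>0$, the substitution $\lambda=4ab/\big((b-a)^2\sinh^2\psi\big)$ gives $U(\lambda)=\psi/\sqrt{ab}$, and $\lambda=1$ corresponds to $\psi=\theta$. Both formulas now follow from (4). □

Cutting off the apex therefore changes the convergence from quadratic to geometric, but it does not make the convergence finite.

**Example 2:** Consider the problem

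$$
\min\ t-y_1\quad\text{s.t.}\quad \|y\|^2\le t^2,\quad t(1-t)\ge0,
$$

whose optimal value is zero. With $\alpha=1/(4r(2r-1))$, we have

$$
(t+\alpha)^2-Q_{\lambda_r}(t)=\frac{1}{(2r-1)^2}\left(t-\frac1{4r}\right)^2 .
$$

The lower bound of order $r$ is therefore exactly $-1/(4r(2r-1))$, in every dimension. ■

## 4 Further Branching

A solver may keep the order fixed and continue to branch on $t$. Fix $k>0$ and $r\ge2$. For $b>k$, let $N_r(b)$ be the least $N$ for which there is a subdivision

$$
0=b_0<b_1<\dots<b_N=b,\qquad b_1>k,
$$

such that order $r$ is tight at every node $(k,b_{i-1},b_i)$.

**Theorem 4.1.** *For fixed $k>0$ and $r\ge2$, as $b\to\infty$,*

$$
N_r(b)\sim\frac{r-1}{2}\left(\frac{2b}{k}\right)^{1/(2r-2)} .
$$

*Proof.* We apply criterion (13) to the nodes $(k,a,x)$ with $a\ge0$, so that $p=2k/(x+k)$ and $q=(a+k)/(x+k)$. Increasing $a$ preserves the criterion. It holds for $a=0$ when $x$ is close to $k$. On any bounded range of $x$, it also holds whenever $x-a$ is small enough. Hence $N_r$ is bounded on bounded sets.

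For large $x$ the criterion fails at $a=0$, and it holds exactly when $a\ge a(x)$, where $a(x)$ gives equality in (13). Take $a=a(x)$ and let $x\to\infty$. Then $p\to0$ and $I(p,q)\to\infty$, so equality forces $q\to1$.

For $0<u<1$ and $0<v\le1$, we have $I(u,1)\le I(u,v)\le I(u,1)/\sqrt v$. Also,

$$
I(u,1)=\frac{2\operatorname{artanh}\sqrt{1-u}}{\sqrt{1-u}}=\log\frac4u+o(1)\qquad(u\to0).
$$

Equality in (13) therefore gives

$$
\big(1+O(1-q)\big)\log\frac4p=(2r-2)\big(1+O(p)\big)\log\frac4{1-q}+o(1).
$$

The two logarithms are thus of the same order. It follows that $(1-q)\log(4/p)$ and $p\log(4/(1-q))$ both tend to zero. With $\sigma=1/(2r-2)$, we conclude that

$$
1-q\sim4\,(p/4)^\sigma .
$$

We now measure intervals in the coordinate $T(x)=\big(2(x+k)/k\big)^\sigma=(4/p)^\sigma$. The longest tight interval with right endpoint $x$ has length

$$
T(x)-T(a(x))=T(x)\,(1-q^\sigma)\ \longrightarrow\ 4\sigma .
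$$

Given a small $\varepsilon>0$, every tight interval whose right endpoint is large enough has length at most $4\sigma+\varepsilon$. Hence $N_r(b)\ge T(b)/(4\sigma+\varepsilon)-O(1)$.

Conversely, start at $x=b$ and repeatedly replace $x$ by $a(x)$, until a fixed bounded range is reached. This gives $N_r(b)\le T(b)/(4\sigma-\varepsilon)+O(1)$. Therefore $N_r(b)\sim T(b)/(4\sigma)$, as claimed. □

For example, order two needs about $\sqrt{b/(2k)}$ intervals to describe exactly a branch that a single second-order cone describes.

## 5 Conclusions

We have determined all moment relaxations of the system (1) when its bounds select one convex piece. Each is described by the bounds and one quadratic inequality, and raising the order only reduces the weight of the secant term. The formula measures the value of the rewriting step of Mahajan and Munson. Without that step, an exact description of the branch $[0,b]$ with $k>0$ requires an order proportional to $\sqrt{b/k}$. At a fixed order $r\ge2$, it requires a number of intervals in $t$ that grows as a power of $b/k$. When $k=0$, no order and no finite subdivision in $t$ suffices.

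Our proof uses the fact that the second constraint depends only on $t$. For two general quadratic constraints with a compact feasible region, Lemma 2.3 no longer reduces the problem to one variable. We do not know whether every relaxation is then still bounded by quadrics from the pencil that the two constraints span.
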